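# The Cost of Downward Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

A downward refinement, in Laird's sense, is complete if from any hypothesis it reaches *some* expression for each less general language. Since the refinement may choose that expression, completeness demands less than a proof system for inclusion does. We ask how much less. We measure a refinement by the total length of the derivations it needs when hypothesis and target have size $n$, with steps checkable in polynomial time.

For nondeterministic automata a simple refinement has polynomial cost, although inclusion is PSPACE-complete. For regular expressions over a fixed alphabet of at least two letters, we prove that a complete refinement of polynomial cost exists if and only if NP = PSPACE.

Finitely many rewrite rules suffice for completeness, in spite of Red'ko's theorem. Indeed Laird's own rules suffice. Over two or more letters, however, the best cost attainable with finitely many rules is $2^{\Theta(n)}$. This result is unconditional, and the lower bound applies to the last hypothesis alone.

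Finally, we exhibit a context-free grammar for which no recursively enumerable downward refinement is complete.

---

A learner whose hypothesis covers a negative example must replace it by a more specific one. In the framework of [Laird-86] it does so by following a refinement, a relation that never enlarges the set denoted. The learner does not care how the target is finally written, provided the expression is correct.

This freedom can be worth a great deal. To derive a prescribed expression $F$ from $E$ is to prove that $E$ includes $F$. A derivation of some equivalent of $F$ may prove nothing of the kind, because the equivalence may be as hard to recognize as the inclusion. The familiar obstacles to axiomatizing inclusion therefore do not automatically apply to refinement.

This report determines what the freedom is worth for regular expressions, Laird's introductory domain, and compares them with automata and grammars.

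## 1 Background

Fix a finite alphabet $\Sigma=\{\sigma_1,\ldots,\sigma_k\}$. Regular expressions are built from letters and $\phi$ by sum, product and star. We write $|E|$ for the language of $E$ and $\|E\|$ for its size, the number of nodes in its syntax tree. We abbreviate $\phi^*$ by $\varepsilon$ and $(\sigma_1+\cdots+\sigma_k)^*$ by $\top$. The number of $a$'s in a word $w$ is $\#_a(w)$.

Following [Laird-86], a *downward refinement* is a recursively enumerable relation $\rho$ such that $E\,\rho\,H$ implies $|H|\subseteq|E|$. The set of expressions reachable from $E$ is $\rho^*(E)$. The refinement is *complete for $E$* if every regular subset of $|E|$ is denoted by a member of $\rho^*(E)$, and *complete* if this holds for every $E$. It is *locally finite* if each expression has a finite, computable set of immediate successors. The same definitions apply to automata and grammars.

Laird gives a small rewriting system $\rho_1$ and proves it complete for $\top$. For a refinement complete for all expressions he turns to Salomaa's conditional axioms ([Salomaa-66]), having noted that no finite set of equations axiomatizes equivalence ([Red'ko-64]). He asks whether there are better refinements than $\rho_1$, and he emphasizes a duality between upward and downward refinement. He leaves complexity aside.

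Later work determines which qualitative properties a refinement can combine. Clauses under subsumption have no refinement that is locally finite, complete and strictly decreasing ([Laag-94]). The same holds for expressive description logics ([Lehmann-07]), though not for $\mathcal{EL}$ ([Lehmann-09]). We know of no earlier bound on the cost of all complete refinements of regular expressions.

Two other lines of work come close. Inclusion of regular expressions is PSPACE-complete ([Stockmeyer-73]), so by the argument of [Cook-79] it has polynomial proofs only if NP = PSPACE. That argument does not transfer to refinements, as Example 2.4 shows. Also, an intersection can require exponentially large expressions ([Gruber-08], [Gelade-12]). Those bounds concern languages with no small expression, whereas our targets have small expressions by assumption. We shall nevertheless use the graph-theoretic method of Gruber and Holzer. Our main new step turns it into a way of extracting a short proof from *any* small expression for a suitable target.

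## 2 Refining an Arbitrary Expression

We begin with Laird's $\rho_1$. It applies the following rules to any subexpression:

1. $x\to x+x$
2. $x^*\to(x^*)^*$
3. $x^*\to x^*x^*$
4. $x^*\to x$
5. $\sigma\to\phi$, for each letter $\sigma$

These rules do more than was claimed for them. The proof adapts the triple construction of [Bar-Hillel-61].

**Proposition 2.1** *$\rho_1$ is complete for every expression.*

*Proof:* We make two observations. First, any expression refines to one denoting the empty set: remove the stars by rule 4 and the letters by rule 5. Second, for any expression $K$ over any alphabet, $G^*$ refines to the result of replacing every leaf of $K$ by $G$. This follows by induction on $K$, using rules 1–4.

Let $B$ be a deterministic automaton for $L\subseteq|E|$, with state set $Q$, and let $B_{ij}$ be the set of words leading from $i$ to $j$. We show by induction that every expression $G$ refines to an expression for $|G|\cap B_{ij}$, for all $i,j$. This is clear for $\phi$, for letters and for sums.

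For $G_1G_2$, use rule 1 to make one copy for each state $k$. Refine that copy to an expression for $(|G_1|\cap B_{ik})(|G_2|\cap B_{kj})$.

For $G^*$, let $K$ be an expression over the alphabet $Q\times Q$ for the chains $(i,k_1)(k_1,k_2)\cdots(k_m,j)$, including the empty chain when $i=j$. Refine $G^*$ to $K$ with $G$ at each leaf. Then refine the copy at a leaf $(k,l)$ to an expression for $|G|\cap B_{kl}$, and the copy at a leaf $\phi$ to an expression for the empty set.

Finally, if $L$ is nonempty, make one copy of $E$ for each final state $j$ and apply the result with $i$ the initial state. □

This construction produces very large expressions. To ask whether that is necessary, we need a measure that applies to every refinement.

**Definition 2.2** A *checker* for $\rho$ is a polynomial-time predicate of $(E,H,\pi)$ that holds for some string $\pi$, the *certificate*, exactly when $E\,\rho\,H$. Every recursively enumerable relation has a checker, and we regard one as part of the refinement. A *derivation* is a sequence of expressions with a certificate for each step. Its *length* is the total size of the expressions and certificates.

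The *cost* $c_\rho(n)$ is the least number with the following property: whenever $\|E\|,\|F\|\le n$ and $|F|\subseteq|E|$, some derivation of at most that length leads from $E$ to an expression $H$ with $|H|=|F|$. If there is no such number, the cost is infinite.

**Definition 2.3** A *rule* $\ell\to r$ is a pair of expressions that may contain variables as well as letters. It is *sound* if $|r\theta|\subseteq|\ell\theta|$ for every substitution $\theta$ of expressions over $\Sigma$. A *rewriting refinement* is given by a finite set of sound rules, applied to any subexpression. Its steps need no certificates.

**Example 2.4** Nondeterministic automata have a locally finite refinement of polynomial cost. One kind of step replaces a state by two copies, each inheriting all its edges and its initial or final status. The other kind deletes an edge or cancels an initial or final status. Given a hypothesis $A$ and a target $B$, copy each state of $A$ once for each state of $B$, and then delete until the product automaton remains. If the target is included in the hypothesis, the product accepts the target. Yet inclusion of automata is PSPACE-complete. △

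**Example 2.5** Upward refinement of regular expressions is also cheap. The rules $x\to x+\phi$, $\phi\to\phi\phi$, $\phi\to\phi^*$ and $\phi\to\sigma$ are a slight variant of Laird's upward refinement. They lead from $E$ to $E+F$ in at most $\|F\|+1$ steps, and $E+F$ denotes the target whenever $|F|\supseteq|E|$. △

These examples suggest two questions about regular expressions.

1. What is the least cost of a downward rewriting refinement?
2. Can a downward refinement of any kind have polynomial cost?

## 3 Expressions as Graphs

Both answers rest on the fact that the automaton of an expression is easy to cut apart. Tree-width refers to the underlying undirected graph, and it does not increase on passing to a subgraph. We use the following standard result.

**Lemma 3.1** ([Robertson-86]) *A graph with $N$ vertices and tree-width less than $q$ has a set of at most $q$ vertices whose removal leaves connected components of at most $N/2$ vertices each.*

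### 3.1 The Automaton of an Expression

We use a variant of the construction in [Ott-61]. Edges are labeled by expressions, and a missing edge counts as labeled $\phi$. Begin with an initial state $s$ and a final state $t$, each with a loop labeled $\varepsilon$, and an edge $s\to t$ labeled $E$. While some edge $i\to j$ (possibly a loop) has a label other than $\phi$, $\varepsilon$ or a letter, *expand* it by adding a new state $k$ as follows.

| old $i\to j$ | new $i\to j$ | $i\to k$ | $k\to k$ | $k\to j$ |
|---|---|---|---|---|
| $G_1+G_2$ | $G_1$ | $G_2$ | $\varepsilon$ | $\varepsilon$ |
| $G_1G_2$ | $\phi$ | $G_1$ | $\varepsilon$ | $G_2$ |
| $G^*$ | $\phi$ | $\varepsilon$ | $\varepsilon+G$ | $\varepsilon$ |

Discard the edges labeled $\phi$ and call the result $A(E)$. A state is *useful* if it lies on an accepting path.

**Definition 3.2** An occurrence of a subexpression in $E$ is *live* if neither it nor any subexpression containing it denotes the empty set.

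If $G$ is live, then $y|G|z\subseteq|E|$ for some words $y,z$. A letter appears in a word of $|E|$ exactly when it has a live occurrence.

**Lemma 3.3**

*(a) $A(E)$ accepts $|E|$, has at most $2\|E\|$ states, and has an $\varepsilon$-loop at every state.*

*(b) $A(E)$ has tree-width at most 2.*

*(c) The label of a closed path through a useful state is empty, or is a cyclic shift of a word of $|G^*|$ for some live occurrence $G^*$.*

*Proof:* (a) After an expansion, the paths from $i$ to $j$ with no interior state other than $k$ spell exactly the words of the old label. Each sum or product in $E$ causes one expansion, and each star at most two. A loop labeled $\varepsilon+G$ is left with the label $\varepsilon$ once it is expanded.

(b) Start with the bag $\{s,t\}$. For each expansion attach the bag $\{i,j,k\}$ to a bag containing $i$ and $j$.

(c) Start the closed path at its oldest state $k$, and undo all expansions made after $k$ was created. The path contracts to a repetition of the original loop at $k$. That loop is labeled $\varepsilon$, or $\varepsilon+G$ for an occurrence $G^*$. In the second case, an accepting path through $k$ traverses, in expanded form, the edge labeled $G^*$ and the edges labeled by all subexpressions containing it. So the occurrence is live. □

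### 3.2 Counting Two Letters at Once

The next lemma is the torus argument of [Gruber-08], which builds on [McNaughton-67]. We need it with a hypothesis about the closed paths of a graph rather than about an accepted language, so we give a proof.

**Lemma 3.4** *Let $p\ge2$. Let $B$ be a graph with $N$ states and tree-width less than $q$, whose edges are labeled $a$, $b$ or $\varepsilon$. Suppose that*

*(i) the label of every closed path has $\#_a\equiv\#_b\equiv0\pmod p$, and*

*(ii) every word over $\{a,b\}$ labels a path.*

*Then $N\ge2^{\lfloor(p-1)/q\rfloor}$.*

*Proof:* We use the following observation twice. If a path in a graph with at most $N$ states is cut into $N$ consecutive pieces, then some piece stays within one strong component.

Some strong component $C_0$ contains a path for every word. Otherwise, choose a missing word for each component, concatenate these into $u$, and apply the observation to a path labeled $u^N$.

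Let $T_0$ be the torus $\mathbb Z_p\times\mathbb Z_p$, in which $a$ moves by $(1,0)$ and $b$ by $(0,1)$. Call its $a$-cycles *rows* and its $b$-cycles *columns*. Fix a base state in $C_0$. Define the *position* of a state of $C_0$ to be $(\#_a,\#_b)$ modulo $p$ along any path to it from the base. By (i) this is well defined. A subset of $C_0$ *carries* a walk in the torus if it contains a path with the same label and the same starting position. All states of such a path have their positions on the walk.

The set $C_0$ carries every walk. To see this, let the walk have label $u$. Choose a word $v$ that contains, for each $z\in\mathbb Z_p\times\mathbb Z_p$, an occurrence of $u$ preceded by a prefix with letter counts $z$. A path labeled $v$ in $C_0$ reads $u$ from every position.

For $m\le\lfloor(p-1)/q\rfloor$ we now construct a set $C_m$ of at most $N/2^m$ states, and a union $T_m$ of at least $p-mq$ rows and at least $p-mq$ columns, such that $C_m$ carries every walk in $T_m$.

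Suppose we have $C_m$ and $T_m$, with $(m+1)q\le p-1$. Take a separator $S$ of $C_m$ from Lemma 3.1. Let $T_{m+1}$ consist of those rows and columns of $T_m$ that contain no position of a state of $S$. At most $q$ rows and $q$ columns are lost. At least one of each remains, so $T_{m+1}$ is strongly connected. A path that carries a walk in $T_{m+1}$ avoids $S$.

Some strong component of $C_m-S$ carries all walks in $T_{m+1}$. Otherwise, choose for each component a walk that it does not carry, and join these into one closed walk in $T_{m+1}$. A path carrying $N$ rounds of this walk completes one round within a single component, a contradiction. Let $C_{m+1}$ be a component that carries all the walks. It has at most half as many states as $C_m$.

Each $C_m$ is nonempty, and the bound follows. □

## 4 Rewriting Refinements

### 4.1 A Lower Bound

Assume that $\Sigma$ contains two letters $a$ and $b$. For a prime $p$, put

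$$E_p=((b^*a)^p)^*\,(b^*(a+\varepsilon))^{p-1}\,b^*,\qquad F_p=((a^*b)^p)^*\,a^*,$$

with the powers written out. Both have size $O(p)$. The first denotes all of $\{a,b\}^*$, but does so while counting $a$'s modulo $p$. The second denotes the words with $\#_b\equiv0\pmod p$.

We show that small rules cannot remove the superfluous counter. The use of a prime larger than every rule comes from the proofs that equivalence is not finitely based ([Red'ko-64], [Conway-71]).

**Definition 4.1** An expression is *$p$-balanced* if, for every live occurrence $G^*$ in it, every word of $|G|$ has $\#_a\equiv0\pmod p$.

**Lemma 4.2** *Let $p$ be prime and let $\ell\to r$ be a sound rule with $2\|\ell\|<p$. Applying the rule to a $p$-balanced expression gives a $p$-balanced expression.*

*Proof:* Suppose an occurrence of $\ell\theta$ is replaced by $r\theta$. The languages of the enclosing subexpressions can only shrink. Hence a star outside $r\theta$ that is live afterward was live before, and has gained no words. If a star inside $r\theta$ is live, then the occurrence of $\ell\theta$ was live, so $\ell\theta$ is itself balanced. It therefore suffices to prove that $r\theta$ is balanced whenever $\ell\theta$ is.

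If $\theta(x)$ denotes the empty set, replace $x$ by $\phi$ on both sides of the rule. We may thus assume that every $\theta(x)$ is nonempty. Regard $\ell$ and $r$ as expressions over $\Sigma\cup V$, where $V=\{x_1,x_2,\ldots\}$ is the set of variables of the rule. An *instance* of a word over $\Sigma\cup V$ is obtained by replacing each occurrence of a variable $x$ by some word of $|\theta(x)|$. For any subexpression $g$, the set $|g\theta|$ consists of the instances of words of $|g|$. In particular, $g$ is live exactly when $g\theta$ is. Put $K=2\|\ell\|$.

CLAIM 1: If $yu^Kz\in|\ell|$, then every instance of $u$ has $\#_a\equiv0\pmod p$.

CLAIM 2: $|r|\subseteq|\ell|$ as languages over $\Sigma\cup V$.

Given the claims, consider a live star of $r\theta$. Suppose it lies inside a copy of $\theta(x)$. Then $x$ appears in a word of $|r|$, hence in a word of $|\ell|$. So $\theta(x)$ has a live occurrence in $\ell\theta$ and is balanced. Otherwise the star is $(g\theta)^*$, with $g^*$ live in $r$. For each $u\in|g|$, some word $yu^Kz$ lies in $|r|\subseteq|\ell|$, and Claim 1 applies.

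*Proof of Claim 1:* We may assume $u$ is nonempty. Since $A(\ell)$ has at most $K$ states, an accepting path for $yu^Kz$ contains a closed path labeled $u^i$ with $1\le i\le K$. By Lemma 3.3(c), a cyclic shift of $u^i$ lies in $|g^*|$ for a live $g^*$. If $u'$ is an instance of $u$, then a cyclic shift of $(u')^i$ lies in $|g\theta|^*$. Thus $p$ divides $i\cdot\#_a(u')$. Since $i<p$, it divides $\#_a(u')$.

*Proof of Claim 2:* This needs an argument because soundness was assumed only over $\Sigma$. By Claim 1, no word of $|\ell|$ has the factor $a^K$. Let $w\in|r|$, and choose $h$ larger than both $K$ and the length of $w$. Define $\psi(x_i)=ba^{h+i}b$. By soundness, $\psi(w)=\psi(w')$ for some $w'\in|\ell|$. Neither $w$ nor $w'$ has the factor $a^h$. So the maximal runs of at least $h$ $a$'s in their common image mark exactly where the variables stood and which they were. Hence $w=w'$. □

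**Theorem 4.3** *Let $a,b\in\Sigma$ and let $p$ be prime. Suppose $H$ is derived from $E_p$ by sound rules whose left sides have size less than $p/2$, and $|H|=|F_p|$. Then*

$$\|H\|\ge2^{\lfloor(p-1)/3\rfloor-1}.$$

*Consequently there is an absolute constant $\delta>0$ such that every rewriting refinement over two or more letters has $c_\rho(n)\ge2^{\delta n}$ for all sufficiently large $n$.*

*Proof:* $E_p$ is $p$-balanced, so $H$ is too. Let $B$ be the useful part of $A(H)$. Its closed paths have $\#_a\equiv0$ by Lemma 3.3(c). They have $\#_b\equiv0$ because inserting one into an accepting path must give another word of $|F_p|$. Every word over $\{a,b\}$ is a prefix of a word of $|F_p|$, and so labels a path in $B$. Lemma 3.4 with $q=3$ gives the bound.

For the last statement, use Bertrand's postulate to choose a prime $p=\Theta(n)$ with $\|E_p\|,\|F_p\|\le n$. □

Over $\{a,b\}$ the expressions $\top$ and $E_p$ are equivalent. From $\top$, the refinement $\rho_1$ reaches an expression for $|F_p|$ of size $O(p)$. A learner that starts from $E_p$ and only applies rules from a fixed finite set must, for large $p$, write an exponentially large hypothesis before it can converge.

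### 4.2 A Matching Upper Bound

The proof of Proposition 2.1 loses an exponential factor at each nested star. To do better we eliminate the states of a product automaton in an order given by separators, as in [Gruber-13]. The difficulty is to reach the resulting expression from $E$ with a fixed set of rules.

For a square matrix $X$ of expressions and an index $k$, define the matrix $X^k$ by

$$X^k_{ij}=X_{ij}+X_{ik}(X_{kk})^*X_{kj}.$$

Write $X^{kl}$ for $(X^k)^l$, and similarly for longer sequences $u$ of indices. As in [McNaughton-60], $X^u_{ij}$ describes the nonempty paths from $i$ to $j$ whose interior indices all occur in $u$. Its language therefore depends only on the set of indices in $u$.

Let $Y(x)$ be the matrix with entries $\varepsilon$ at $(s,s)$ and $(t,t)$, $x$ at $(s,t)$, and $\phi$ at $(t,s)$. Let $X$ be a matrix of distinct variables indexed by four symbols $i,j,k,l$. The refinement $\rho_2$ has the following rules:

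1. $x\to x+x$, $\quad x+y\to x$, $\quad x\to\phi$
2. $x\to Y(x)^{ts}_{st}$
3. $x+y\to x+y\varepsilon^*\varepsilon$, $\quad xy\to\phi+x\varepsilon^*y$, $\quad x^*\to\phi+\varepsilon(\varepsilon+x)^*\varepsilon$
4. $x\to x+\phi\top\top$, $\quad x\to x+\top\top\phi$
5. $\top\to\top\top$, $\quad\top\to\top^*$, $\quad\top\to\sigma$ for each letter $\sigma$
6. $X^k_{ij}\to X^{kk}_{ij}$, $\quad X^{kl}_{ij}\to X^{lk}_{ij}$

All are sound. No rule introduces a variable, so $\rho_2$ is locally finite. By groups 1 and 5, $\top$ rewrites to any expression $G$ in $\|G\|$ steps. The two rules of group 6 apply to any matrix and any indices, since coincidences among the indices are substitution instances.

**Theorem 4.4** *Over any fixed alphabet, $c_{\rho_2}(n)\le2^{O(n)}$.*

*Proof:* Let $\|E\|,\|F\|\le n$ and $|F|\subseteq|E|$. Write $G\Rightarrow G'$ for a derivation of length $2^{O(n)}$. Let $k_1,\ldots,k_e$ be the states added in constructing $A(E)$, and let $Y_m$ be the matrix of labels after $m$ expansions. Thus $Y_0=Y(E)$. Put

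$$M=Y_e^{\,k_e\cdots k_1ts}.$$

Its entries have size $2^{O(n)}$.

CLAIM 1: $E\Rightarrow M_{st}$.

CLAIM 2: $M_{ij}\Rightarrow M_{ij}+M_{ik}(M_{kk})^*M_{kj}$ for all states $i,j,k$.

By group 1, $M_{ij}$ also rewrites to $M_{ij}+M_{ij}$, to $\phi$, and to the edge label $(Y_e)_{ij}$. Call each of these three replacements, and the one in Claim 2, a *move*.

Form the product of $A(E)$ and $A(F)$. It has an edge labeled by a letter or $\varepsilon$ wherever both coordinates have an edge with that label. Because every state has an $\varepsilon$-loop, the product accepts $|E|\cap|F|=|F|$.

For a set $W$ of product states, let $\mu(W)\ge1$ be the least number of moves that suffices for the following task. Given any product states $(i,i')$ and $(j,j')$, turn $M_{ij}$ into an expression for the nonempty paths between them whose interior lies in $W$. We have three bounds.

- $\mu(\emptyset)=1$, since the required expression is $(Y_e)_{ij}$ or $\phi$.
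- For $\zeta\in W$, we have $\mu(W)\le5\mu(W-\{\zeta\})$. Apply Claim 2 with $k$ the first coordinate of $\zeta$, and treat the four entries separately.
- If $W$ is the disjoint union of $W_1,\ldots,W_h$ with no edges between them, then $\mu(W)\le2h\max_m\mu(W_m)$. Make $h$ copies of $M_{ij}$, one for each part.

Let $f(m)$ be the maximum of $\mu(Q\times Q')$ over sets $Q$ and $Q'$ of at most $m$ states of $A(E)$ and $A(F)$. Take separators of at most three states in $Q$ and in $Q'$, and remove the at most $6m$ pairs with a coordinate in one of them. What remains splits into at most $m^2$ products of sets of at most $m/2$ states, with no edges between different products. Hence

$$f(m)\le5^{6m}\cdot2m^2\cdot f(\lfloor m/2\rfloor),\qquad f(0)=1,$$

and $f(m)\le2^{O(m)}$. So $2^{O(n)}$ moves turn $M_{st}$ into an expression for $|F|$. Each move takes $2^{O(n)}$ steps and never adds more than $2^{O(n)}$ to the size. With Claim 1, the total length is $2^{O(n)}$.

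*Proof of Claim 1:* Rule 2 takes $E$ to $(Y_0^{ts})_{st}$. Suppose we have reached $(Y_{m-1}^{k_{m-1}\cdots k_1ts})_{st}$. This expression is built from $4^{m+1}$ entries of $Y_{m-1}$, and we replace each entry $(Y_{m-1})_{ij}$ by $(Y_m^{k_m})_{ij}$. If $i\to j$ is the expanded edge, this is one rule of group 3. Otherwise one of the edges $i\to k_m$ and $k_m\to j$ is labeled $\phi$. We then use a rule of group 4 and rewrite the two copies of $\top$ in $O(n)$ steps. After $e$ rounds we have $M_{st}$.

*Proof of Claim 2:* Write $M=Y_e^{ukv}$. The entry $M_{ij}$ is built from $2^{O(n)}$ entries of $Y_e^{uk}$. Applying the first rule of group 6 to each of them gives $(Y_e^{ukkv})_{ij}$. In the same way the second rule moves one $k$ past the indices of $v$, one at a time. We arrive at $(Y_e^{ukvk})_{ij}=M^k_{ij}$. □

## 5 Arbitrary Refinements

A general refinement need not be local. It may recognize that $E_p$ is universal and simplify it at once, so no syntactic invariant is available. We argue instead from the last expression of a derivation. The plan is to choose a target such that any affordable expression for it reveals an inclusion that is hard to prove.

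### 5.1 Regular Expressions

**Theorem 5.1** *Let $\Sigma$ have at least two letters. Regular expressions over $\Sigma$ have a downward refinement of polynomial cost if and only if $\mathrm{NP}=\mathrm{PSPACE}$.*

*Proof:* If NP = PSPACE, inclusion is in NP. The inclusion relation itself is then a refinement with certificates of polynomial length.

For the converse we use the fact that deciding whether an expression $U$ over $\{0,1\}$ is *universal*, that is, denotes $\{0,1\}^*$, is PSPACE-complete ([Stockmeyer-73]). We shall write the digits of a word as counts of $a$'s modulo a prime $p\ge3$. The target will again be $F_p$. A small expression that counts $b$'s cannot also keep track of these digits, and its failure to do so can be detected quickly.

*The hypothesis.* We first work over three letters $a,b,c$. Write a word as $w=u_1c\,u_2c\cdots u_mc\,u$, with $u_1,\ldots,u_m,u\in\{a,b\}^*$. List the residues of $\#_a(u_1),\ldots,\#_a(u_m)$ modulo $p$ and strike out those other than 0 and 1. Call the resulting binary word $\mathrm{dec}(w)$. The expressions

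$$R_0=((b^*a)^p)^*b^*,\qquad R_1=R_0ab^*,\qquad R_2=R_1ab^*((a+\varepsilon)b^*)^{p-3}$$

denote the words over $\{a,b\}$ with residue 0, with residue 1, and with any other residue. Put $J=(R_2c)^*$. In $U$, substitute $JR_0c$ for 0 and $JR_1c$ for 1, and multiply on the right by $J(a+b)^*$. The result $D_U$ denotes $\{w:\mathrm{dec}(w)\in|U|\}$.

To return to two letters, use the code $\kappa(a)=a$, $\kappa(b)=ba$, $\kappa(c)=bb$. Every word over $\{a,b\}$ has exactly one representation in one of the forms $\kappa(w)$ and $\kappa(w)b$. Put

$$E_U=\kappa(D_U)\,(\varepsilon+b).$$

Then $\|E_U\|=O(p\|U\|)$, and $\kappa(w)\in|E_U|$ exactly when $\mathrm{dec}(w)\in|U|$. If $U$ is universal, then $|E_U|=\{a,b\}^*\supseteq|F_p|$.

*The test.* For any expression $H$ we build an automaton $B(H)$ accepting $\{w:\kappa(w)\in|H|\}$. For each state $i$ of $A(H)$ it has states $i$ and $\bar i$, the bar recording an unfinished codeword. The initial and final states are $s$ and $t$. An edge $i\to j$ of $A(H)$ contributes the following edges.

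| label in $A(H)$ | edges of $B(H)$ |
|---|---|
| $\varepsilon$ | $i\xrightarrow{\varepsilon}j$ and $\bar i\xrightarrow{\varepsilon}\bar j$ |
| $a$ | $i\xrightarrow{a}j$ and $\bar i\xrightarrow{b}j$ |
| $b$ | $i\xrightarrow{\varepsilon}\bar j$ and $\bar i\xrightarrow{c}j$ |

Edges with other labels contribute nothing. Remove the states that are not useful, and let $N\le4\|H\|$ be the number remaining. Doubling the bags of Lemma 3.3(b) shows that the tree-width is less than 6.

Call a state *free* if it lies on a closed path that has no $c$-edge and has $\#_a\not\equiv0\pmod p$. The $c$-edges of an accepting path cut it into *stretches*. Call the path *loose* if every stretch contains a free state. We say that $H$ *passes* if $B(H)$ has a loose accepting path with at least $N$ $c$-edges.

CLAIM 1: Whether $H$ passes can be decided in time polynomial in $\|H\|$ and $p$.

CLAIM 2: If $H$ passes and $|H|\subseteq|E_U|$, then $U$ is universal.

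CLAIM 3: If $|H|=|F_p|$ and $4\|H\|<2^{\lfloor(p-1)/6\rfloor}$, then $H$ passes.

Suppose now that $c_\rho(n)\le n^d$ for all $n\ge2$. The claims justify the following nondeterministic procedure.

**Algorithm 5.2** *Universality by Refinement*

Input: An expression $U$ over $\{0,1\}$ of size $m\ge3$.

Procedure:

1. Find a prime $p$ with $m\le p\le2m$.
2. Construct $E_U$, and let $n=\max(\|E_U\|,\|F_p\|)$.
3. Guess and check a derivation of length at most $n^d$ starting from $E_U$.
4. Accept if its last expression passes. ◇

Since $n=O(m^2)$, the procedure runs in polynomial time by Claim 1. If it accepts, $U$ is universal by Claim 2. If $U$ is universal, some derivation of the allowed length ends in an expression $H$ for $|F_p|$. For all large $m$ we have $4n^d<2^{\lfloor(p-1)/6\rfloor}$, so $H$ passes by Claim 3. The finitely many smaller inputs can be handled by a table. Thus universality is in NP, and NP = PSPACE.

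*Proof of Claim 1:* The free states are found by a reachability search that keeps $\#_a$ modulo $p$. A second search looks for the path. It keeps the current state, the number of $c$-edges up to $N$, and one bit telling whether the current stretch has met a free state.

*Proof of Claim 2:* The loose path has more than $N$ stretches. Choose a free state in each; two of the choices coincide. Repeating the portion between them gives loose accepting paths with arbitrarily many $c$-edges.

Let $v\in\{0,1\}^*$, and take such a path with at least as many $c$-edges as $v$ has digits. In each stretch we may insert any number of copies of the closed path at its free state. Since $p$ is prime, we can give each stretch any residue of $\#_a$ we wish. Give the first stretches the digits of $v$, and the rest the residue 2. The resulting word $w$ has $\mathrm{dec}(w)=v$ and $\kappa(w)\in|H|\subseteq|E_U|$. Hence $v\in|U|$.

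*Proof of Claim 3:* $B(H)$ accepts exactly the words with $\#_b+2\#_c\equiv0\pmod p$. All its states are useful, so every closed path without $c$-edges has $\#_b\equiv0$. Delete the $c$-edges and the free states. Every closed path in the remaining graph also has $\#_a\equiv0$. By Lemma 3.4 with $q=6$, some word $g\in\{a,b\}^*$ labels no path in that graph. Thus every path of $B(H)$ labeled $g$ meets a free state. For a suitable $j$ the word $(gc)^Ngb^j$ is accepted, and any accepting path for it is loose. □

The proof has a consequence that can be stated without refinements.

**Corollary 5.3** *Let $\Sigma$ have at least two letters. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm maps each pair $E,F$ to an expression $H$ such that $|H|\subseteq|E|$ always, and $|H|=|F|$ whenever $|F|\subseteq|E|$.*

*Proof:* In Algorithm 5.2, replace the guess by running the supposed algorithm on $E_U$ and $F_p$. □

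For automata, the product construction is exactly such an algorithm.

### 5.2 Context-Free Grammars

Inclusion of context-free languages is not recursively enumerable. As before, this alone does not exclude a complete refinement. Hopcroft ([Hopcroft-69]) showed that equality with a fixed context-free language can be decidable even when containing it is not. We use targets of that kind.

**Theorem 5.4** *There is a context-free grammar $G_0$ for which no downward refinement is complete. That is, no recursively enumerable set of grammars generates exactly the context-free subsets of the language of $G_0$.*

*Proof:* Fix a Turing machine with an undecidable halting problem. Write its computations over an alphabet $\Gamma$, with alternate configurations reversed. The set $I$ of words that are not halting computations is context-free ([Hartmanis-67]). The set $Z=\{x:x\Gamma^*\subseteq I\}$ is not recursively enumerable, since an initial configuration followed by a separator belongs to $Z$ exactly when the machine does not halt from it.

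Let $c,d$ be new letters, and let $G_0$ generate $Icd^*$. For $x\in\Gamma^*$ the language

$$K_x=\{wcd^m: w\in x\Gamma^*\text{ and }w\text{ has length }m\}$$

is context-free, and it is included in $Icd^*$ when $x\in Z$.

Remove useless symbols from all grammars under discussion. Call a grammar *thin* if its nonterminals can be divided into *central* and *lateral* ones so that:

- the start symbol is central;
- each right side for a central nonterminal contains exactly one symbol that is central or is $c$;
- each lateral nonterminal generates a finite set of words without $c$.

Thinness is decidable. In a thin grammar, the words that precede $c$ form a regular set that we can compute. Delete $c$ and everything to the right of $c$ or of a central symbol, and substitute for the remaining lateral symbols. This leaves a right-linear grammar.

Every grammar for $K_x$ is thin. All words generated by one nonterminal contain the same number of $c$'s, either one or none. Call the nonterminal central in the first case. A lateral nonterminal, placed in a fixed terminal context, lies on one side of $c$. Both sides must have equal length, so all its words have one length.

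Suppose $\rho$ is complete for $G_0$. Then $x\in Z$ if and only if $\rho^*(G_0)$ contains a thin grammar whose words preceding $c$ include $x\Gamma^*$. One direction is completeness, applied to $K_x$. The other holds because every grammar in $\rho^*(G_0)$ generates a subset of $Icd^*$. This makes $Z$ recursively enumerable, a contradiction. □

## 6 Concluding Remarks

In all three domains a hypothesis can be generalized cheaply by forming a union. Downward, they separate. Automata have polynomial cost, regular expressions over two or more letters have it only if NP = PSPACE, and context-free grammars have no complete refinement. The duality that Laird observed for regular expressions holds for derivations starting from $\top$ and $\phi$, but for rewriting refinements it does not extend to the cost of revising an arbitrary hypothesis.

Our lower bounds concern expressions written as trees. They do not give an exponential bound on the number of rewriting steps, since one step may double the size, and they do not cover representations that share subexpressions.
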